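\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title[Corners of the eigenmatrix]{Eigenvectors of Sample Covariance Matrices: Universality of the local spectrum of corners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20; 15B52; 60F05}

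\begin{document}

\begin{abstract}
Let $V$ be an $n\times m$ matrix whose entries are real, i.i.d., centered, of variance one and with bounded moments of all orders, where $n/m\to y\in(0,\infty)$. Let $U$ be the matrix of ordered eigenvectors of $VV^T/m$. We study the singular values of the upper left $\lfloor ns\rfloor\times\lfloor nt\rfloor$ corner of $U$, for $0<s<1$ and $(1-1/y)_+<t<1$. The sum of their squares, as a process in $(s,t)$, is known to fluctuate as for a Haar matrix only when the fourth moment is Gaussian. We prove that their local statistics are those of a Haar corner without any moment matching: the sine process at each fixed point of the bulk, the Airy process at the soft edges and, for square corners, the Bessel process at zero. In particular, the least singular value of a square corner follows Edelman's law in the limit. Discrete entries are allowed. The same results hold for real Wigner matrices with such entries.

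\medskip
\noindent\textsc{Keywords and phrases.} Sample covariance matrices; Eigenvectors; Haar measure; Principal angles; Jacobi ensemble; Least singular value; Tracy--Widom law.
\end{abstract}
\maketitle

\section{Introduction}

Silverstein \cite{Sil} proposed that the eigenmatrix of a large sample covariance matrix should resemble a Haar orthogonal matrix. Two families of results support this idea. The first concerns a bounded number of eigenvectors. Their coordinates and their masses on given sets are asymptotically Gaussian, for Wigner or covariance matrices, see Knowles--Yin \cite{KY1}, Tao--Vu \cite{TV3}, Bourgade--Yau \cite{BY}, Bloemendal--Knowles--Yau--Yin \cite{BKYY}, Cipolloni--Erd\H{o}s--Schr\"oder \cite{CES} and Benigni--Lopatto \cite{BL}. The second involves all the eigenvectors, through sums of squared coordinates, see Bai--Miao--Pan \cite{BMP}, Xi--Yang--Yin \cite{XYY}, Benaych-Georges \cite{BG} and Bouferroum \cite{Bou}.

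Applications often ask a different kind of question. Principal Component Analysis keeps a whole eigenspace, and one wants to know its position with respect to a group of variables. Can a vector of the eigenspace be recovered from these variables, and with what stability? How much of its mass can they carry? The answers are the extreme singular values of a large block of the eigenmatrix. They depend on order $n^2$ entries in a nonlinear way, and neither family of results determines their law.

Let $V=(v_{ij})$ be an $n\times m$ matrix of real i.i.d.\ centered variables of variance one, with $n/m\to y\in(0,\infty)$. Write
\[
X=\frac1mVV^T=U\diag(\lambda_1,\dots,\lambda_n)U^T,\qquad\lambda_1\le\dots\le\lambda_n,
\]
and let $U^{k,l}=(u_{ij})_{i\le k,\,j\le l}$ be the upper left corner of $U$. Its singular values are the cosines of the principal angles between a coordinate subspace and an eigenspace. The bivariate process of \cite{BG,Bou} is, up to normalization,
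\[
B^n_{s,t}=\|U^{k,l}\|_{\rm HS}^2-\frac{kl}{n},\qquad k=\lfloor ns\rfloor,\quad l=\lfloor nt\rfloor .
\]
For a Haar matrix it converges to the bivariate Brownian bridge \cite{DR}. Bouferroum \cite{Bou}, following Benaych-Georges \cite{BG}, showed that the eigenmatrix can have this limit only if $\E v_{11}^4\to3$. So the simplest statistic of the singular values of a corner is not universal.

We prove that the individual singular values are universal nevertheless. Suppose that the entries have bounded moments of all orders, that $0<s<1$, and that $\lambda_l$ is in the bulk of the spectrum. Then the singular values of the corner have the same local limits as for a Haar matrix in the bulk, at the soft edges and, if $s=t$, at zero. To our knowledge, no local limit law was known for a macroscopic block of the eigenmatrix of a non-invariant ensemble.

The idea is to rotate the coordinate subspace by a Brownian motion on the orthogonal group. This is the same as rotating the data, and a rotation preserves their first two moments. Several ingredients are borrowed. Brownian motion on the group was used to obtain local statistics by Che--Landon \cite{CL} and Che--Lopatto \cite{CLo}, for sums of invariant matrices. We use random characteristics as von Soosten--Warzel \cite{SW} do, and we alternate a flow with a comparison in the spirit of \cite{KY2,CEH}. Random coordinate subspaces were studied at the global scale by Farrell \cite{Far} and Anderson--Farrell \cite{AF}; we need a version with polynomial rates. In the bulk, the last step is the theorem of Landon--Sosoe--Yau \cite{LSY}.

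Section \ref{main} states the theorem. Section \ref{outline} reduces it to four propositions, which are proved in Sections \ref{s4} to \ref{s7}. Section \ref{wigner} treats Wigner matrices.

\section{Main result}\label{main}

The $v_{ij}$ are real and i.i.d. Their law may depend on $n$, and satisfies
\begin{equation}\label{A1}
\E v_{11}=0,\qquad\E v_{11}^2=1,\qquad\sup_n\E|v_{11}|^p<\infty\quad\text{for all }p.
\end{equation}
From now on $s=k/n$ and $t=l/n$. We assume that
\begin{equation}\label{A2}
s\to s_0\in(0,1),\qquad t\to t_0\in(0,1),\qquad\text{and either }s_0\ne t_0\text{ or }k=l\text{ for all }n.
\end{equation}
For dimensional reasons, $(k+l-n)_+$ singular values of $U^{k,l}$ equal $1$. We denote the others by
\[
\sigma_1\le\dots\le\sigma_N,\qquad N=\min(k,l,n-k,n-l).
\]
Set $\sigma_\pm=|\sqrt{s(1-t)}\pm\sqrt{t(1-s)}|$ and
\[
\rho(\xi)=\frac{\sqrt{(\sigma_+^2-\xi^2)(\xi^2-\sigma_-^2)}}{\pi\xi(1-\xi^2)}\one_{[\sigma_-,\sigma_+]}(\xi),\qquad
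c_\pm=\left(\frac{2(\sigma_+^2-\sigma_-^2)}{\sigma_\pm(1-\sigma_\pm^2)^2}\right)^{1/3}.
\]
Let $\mathrm{Sine}_1$ be the bulk limit of the GOE, with intensity one, and let $\mathfrak a_1>\mathfrak a_2>\cdots$ be its edge limit, the $\mathrm{Airy}_1$ process. Let $\mathfrak b_1<\mathfrak b_2<\cdots$ be the limit of $\sqrt n$ times the smallest singular values of an $n\times n$ matrix of independent standard real Gaussians, the Bessel process.

\begin{theorem}[Main result]\label{th1}
Assume \eqref{A1} and \eqref{A2}, with $n/m\to y\in(0,\infty)$ and $t_0>1-1/y$. The following convergences hold in distribution, for every fixed $q$.
\begin{enumerate}
\item[(i)] For each fixed $\xi$ with $\lim\sigma_-<\xi<\lim\sigma_+$, the point process $\{n\rho(\xi)(\sigma_j-\xi)\}_j$ converges to $\mathrm{Sine}_1$.
\item[(ii)] If $s_0+t_0\ne1$, then $\big(c_+n^{2/3}(\sigma_{N+1-j}-\sigma_+)\big)_{j\le q}\to(\mathfrak a_j)_{j\le q}$.\\
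If $s_0\ne t_0$, then $\big(c_-n^{2/3}(\sigma_--\sigma_j)\big)_{j\le q}\to(\mathfrak a_j)_{j\le q}$.
\item[(iii)] If $k=l$, then $\big(\sqrt{l(n-l)}\,\sigma_j\big)_{j\le q}\to(\mathfrak b_j)_{j\le q}$. In particular, for $x\ge0$,
\[
\bbP\Big(\sqrt{l(n-l)}\,\sigma_{\min}(U^{l,l})>x\Big)\longrightarrow e^{-x-x^2/2}.
\]
\end{enumerate}
\end{theorem}

\begin{rem}[The Haar case]\label{haar}
If $U$ is Haar distributed, the $\sigma_j^2$ form a Jacobi orthogonal ensemble \cite{Col}, and $\rho$ is Wachter's law in the variable $\xi$. In this case (ii) and (iii) are known \cite{Joh,HM,NF}, and we use them. The last formula is due to Edelman \cite{Ede}.
\end{rem}

\begin{rem}[No matching with LOE]
The fourth moment changes the fluctuations of $\sum\sigma_j^2$ at order one. This corresponds to displacements of the $\sigma_j$ of order $1/n$, which is the scale of (i) and (iii). These displacements leave no trace in the limits.
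\end{rem}

\begin{rem}[Choice of the eigenvectors]
The $\sigma_j$ do not depend on the choice of $U$ when $\lambda_l<\lambda_{l+1}$, an event whose probability tends to one. Some condition like $t_0>1-1/y$ is needed: for smaller $t_0$, the first $l$ columns are an arbitrary orthonormal family in $\ker X$.
\end{rem}

\section{Outline of the proof of Theorem \ref{th1}}\label{outline}

We use the following notation.
\begin{itemize}
\item An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the parameters. We write $Y\prec b$ if $|Y|\le n^cb$ w.o.p.\ for every $c>0$.
\item $z=\xi+i\eta$, with $\eta>0$, and $\cS=\{\sigma_-\le|\xi|\le\sigma_+\}$.
\item $\kappa>0$ is an arbitrarily small constant. $\cI_\kappa=\{\kappa\le|\xi|\le1-\kappa\}$ if $s_0\neq t_0$, and $\cI_\kappa=\{|\xi|\le1-\kappa\}$ if $k=l$. The bulk is $\cB=\{\xi\in\cI_\kappa:\rho(|\xi|)\ge\kappa\}$. It contains $0$ if $k=l$.
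\end{itemize}

\subsection{From the corner to a rotating projection}
Let $Q$ be the orthogonal projection onto the first $l$ eigenvectors, and $P$ an orthogonal projection of rank $k$. Define the $\sigma_j$ from the singular values of $PQ$, and put
\[
A=P+Q-I,\qquad G(z)=(A-z)^{-1}.
\]
The eigenvalues of $A$ are the $\pm\sigma_j$, together with $0$ repeated $|k-l|$ times and $\mathrm{sign}(k+l-n)$ repeated $|k+l-n|$ times. With $P^\perp=I-P$, we have
\begin{equation}\label{square}
A^2=QPQ+Q^\perp P^\perp Q^\perp.
\end{equation}
For free projections, the law of $A$ is (see \cite{Col,MS})
\[
\nu=\rho(|\xi|)\,d\xi+|s-t|\,\delta_0+|s+t-1|\,\delta_{\mathrm{sign}(s+t-1)}.
\]
Let $g(z)=\int(x-z)^{-1}d\nu(x)$. For $\xi\in\cI_\kappa$, the function $\im g$ is bounded and $\frac12$-H\"older up to the real axis. It is at least $c\sqrt\eta$ if $\xi$ is within $O(\eta)$ of $\cS$ and $\eta\le2$.

The rows of $V$ are exchangeable. We may therefore replace the first $k$ coordinates by a uniformly random set of $k$ coordinates, with projection $P_0$. Let $O_\tau$ be the Brownian motion on $SO(n)$ started at $I$, with generator $\frac1{2n}\sum_{a<b}L_{ab}^2$, where $L_{ab}$ generates the rotations of the plane $(e_a,e_b)$. We take $V$, $P_0$ and $O$ independent and set
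\[
P_\tau=O_\tau^TP_0O_\tau .
\]
``At time $\tau$'' means that $P=P_\tau$. In this normalization the Ricci curvature of $SO(n)$ is at least a positive constant. The reverse Poincar\'e inequality \cite[Section 4.7]{BGL} therefore gives, for any two deterministic starting points,
\begin{equation}\label{TV}
d_{\rm TV}(P_\tau,P'_\tau)\le Ce^{-c\tau}\sqrt{n/\tau}\,\|P_0-P_0'\|_{\rm HS}.
\end{equation}

\subsection{The four steps}
The first step uses only the randomness of the set of rows.

\begin{prop}[Random rows]\label{p1}
There is $\delta\in(0,1/10)$ with the following property. Let $Q$ be a deterministic projection of rank $l$ with $\max_{i,j}|Q_{ij}-t\one_{i=j}|\le n^{-2/5}$, let $P=P_0$, and let $x\in\C^n$ be deterministic. Then w.o.p., for all $|\xi|\le2$ and $n^{-\delta}\le\eta\le2$,
\begin{equation}\label{coarse}
\Big|\frac1n\Tr G-g\Big|\le n^{-\delta},\qquad\langle x,\im G\,x\rangle\le C\|x\|^2\im g.
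\end{equation}
\end{prop}

A short rotation then brings these estimates down to the scale $1/n$. Put $\tau_0=n^{-\delta/4}$.

\begin{prop}[Rotation improves the scale]\label{p2}
Let $Q$ and $P_0$ be any deterministic projections of ranks $l$ and $k$, and let $x$ be a real unit vector in the range or in the kernel of $Q$. Suppose that \eqref{coarse} holds at time $0$, and that at this time
\begin{equation}\label{out}
\text{every eigenvalue of $A$ in $\cI_{\kappa/4}$ is within $3n^{-\delta}$ of $\cS$.}
\end{equation}
Then at time $\tau_0$, w.o.p.,
\begin{align}
\langle x,\im G\,x\rangle&\le C\Big(\im g+n^{-\delta/20}+\frac{\log^4n}{n\eta}\Big)&&(\xi\in\cI_\kappa,\ 1/n\le\eta\le1),\label{fine1}\\
\Big|\im\Big(\frac1n\Tr G-g\Big)\Big|&\le n^{-\delta/20}&&(\xi\in\cB,\ \eta=n^{-0.95}).\label{fine2}
\end{align}
\end{prop}

The third step is the only one where the law of $V$ appears. Its proof uses the first two.

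\begin{prop}[Removing the rotation]\label{p3}
Under the assumptions of Theorem \ref{th1}, the following hold.
\begin{enumerate}
\item[(a)] At time $0$, with probability tending to one, $A$ has $(1+o(1))n\nu(I)$ eigenvalues in $I$, uniformly over intervals $I\subset\cB$ with $|I|\ge n^{-0.9}$. Moreover $\#\{\sigma_j\le\xi\}=n\int_0^\xi\rho+o(n)$, uniformly in $\xi$.
\item[(b)] Let $\xi\in\cB$, $f\in C_c^\infty$ and $\tau\le n^{-1/2}$. The characteristic functions of $\Tr f(n(A-\xi))$ at times $0$ and $\tau$ differ by $o(1)$.
\item[(c)] Let $\sigma_\pm$ be an edge as in (ii), and let $f_1,\dots,f_q$ have derivatives in $C_c^\infty$. The joint characteristic functions of the variables $\sum_jf_i(n^{2/3}(\sigma_j-\sigma_\pm))$ at times $0$ and $\log^2n$ differ by $o(1)$.
\end{enumerate}
\end{prop}

\begin{prop}[Local equilibrium]\label{p4}
Let $Q$ and $P_0$ be deterministic and satisfy the estimates in (a). Then (i) holds at time $n^{-0.85}$. If $k=l$, then (iii) holds at time $n^{-1/2}$.
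\end{prop}

\begin{proof}[Proof of Theorem \ref{th1}]
By (a), Proposition \ref{p4} applies conditionally on $(V,P_0)$, and (b) carries the limiting point processes back to time $0$. This gives (i) and (iii). By \eqref{TV}, the law of $P_{\log^2n}$ is within $O(n^{-D})$ of the uniform law, for every $D$. So (ii) holds at that time, by Remark \ref{haar}. We apply (c) to smooth approximations of indicators of half-lines. The $\mathfrak a_j$ have continuous laws, so (ii) holds at time $0$.
\end{proof}

\section{Proof of Proposition \ref{p1}}\label{s4}

We may take $P=\diag(d_i)$ with independent Bernoulli$(s)$ variables $d_i$, because $\bbP(\sum d_i=k)\ge1/(n+1)$. By a net argument we may fix $z$. Let $\E_i$ be the integration in $d_i$, and $\Delta=\sum_i(1-\E_i)$. The next lemma rests on the semigroup formula of \cite{IHV}.

\begin{lemma}[Divergence on the cube]\label{div}
For $v:\{0,1\}^n\to\C^n$ and $p\ge2$,
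\[
\Big\|\sum_i(1-\E_i)v_i\Big\|_{L^p}\le C_p\max_d\|(v+\Delta v)(d)\|.
\]
\end{lemma}

\begin{proof}
With $w=v+\Delta v$ we have $v=\int_0^\infty e^{-r}e^{-r\Delta}w\,dr$. Let $d'$ be obtained from $d$ by resampling each coordinate with probability $1-e^{-r}$, and let $\varpi$ be the Bernoulli law. Then
\[
(1-\E_i)e^{-r\Delta}w_i=\E[\zeta_iw_i(d')\mid d],\qquad
\zeta_i=\frac{e^{-r}(\one_{d_i=d_i'}-\varpi(d_i'))}{e^{-r}\one_{d_i=d_i'}+(1-e^{-r})\varpi(d_i')}.
\]
Given $d'$, the $\zeta_i$ are independent and centered. We have $|\zeta_i|\le1$, except on an event of probability at most $r$, where $|\zeta_i|\le1/r$. The Marcinkiewicz--Zygmund inequality bounds the $L^p$ norm of $\sum\zeta_iw_i(d')$ by $C_p(1+r^{1/p-1})\max\|w\|$. This is integrable against $e^{-r}dr$.
\end{proof}

In this section, $\lesssim$ and $O(\cdot)$ hide factors $C\eta^{-C}$. We choose $\delta$ so that all these factors are below $n^{1/100}$. Put $\theta=n^{-1/12}$ and $\mathring Q=Q-tI$.

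\medskip\noindent{\bf Cavity variables.} We introduce a coupling $u\in[0,1]$ and write $G=(uP+Q-I-z)^{-1}$. By Schur's formula, $G_{ii}=(ud_i-\omega_i)^{-1}$, where $\omega_i$ does not depend on $d_i$ and lies in
\[
\cK=\{\omega:\im\omega\ge\eta,\ |\omega|\le C/\eta\}.
\]
Let $q$ be a deterministic unit vector and $\phi=Gq$. Then $\phi_i/G_{ii}$ does not depend on $d_i$ either. Hence
\begin{equation}\label{cav}
\E_i[ud_i\phi_i]=\alpha(\omega_i)\E_i\phi_i,\qquad
\alpha(\omega)=\omega+\frac1{\E(ud_1-\omega)^{-1}}=us+\frac{u^2s(1-s)}{\omega-u(1-s)}.
\end{equation}
Note that $\im\alpha\le0$. Subordination for the free convolution \cite{MS} provides $\omega_*\in\cK$, continuous in $u$, such that, with $\alpha_*=\alpha(\omega_*)$,
\[
M:=(Q-I+\alpha_*-z)^{-1}=g_uI+g'\mathring Q,\qquad g_u=\frac1{\alpha_*-\omega_*},\qquad g_1=g.
\]
Here $g'=O(1)$. Put $\Lambda=\max_i|\omega_i-\omega_*|$ and $\psi=(uP-\alpha_*)\phi$. Then $\phi=Mq-M\psi$, that is,
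\begin{equation}\label{ent}
g_u(ud_i-\omega_*)\phi_i=(Mq)_i-g'(\mathring Q\psi)_i .
\end{equation}

Split $\psi=\psi'+\psi''$, with $\psi'_i=\E_i\psi_i$. Changing $d_j$ changes $G$ by $O(1)\,Ge_je_j^TG$. So $\Delta\phi=GD\phi$ for a diagonal matrix $D=O(1)$, and it follows that $\|\Delta\psi\|\lesssim1$. By \eqref{cav}, and by Lemma \ref{div} with $v_i=w_i\psi_i$, we get for each deterministic vector $w$
\begin{equation}\label{split}
\|\psi'\|\lesssim\Lambda,\qquad|w^T\psi''|\lesssim n^{1/15}\|w\|_\infty\quad\text{w.o.p.}
\end{equation}
Take $q=e_j$. For $i\ne j$, \eqref{ent} and \eqref{split} give $|G_{ij}|\lesssim n^{-1/3}+|(\mathring Q\psi')_i|$. Let $D_i$ denote the increment caused by changing $d_i$. Since $|D_i\omega_j|\lesssim|G_{ij}|^2$ and $D_j\omega_j=0$, we obtain
\begin{equation}\label{grad}
\sum_i|D_i\omega_j|^2\lesssim\sum_{i\ne j}|G_{ij}|^4\lesssim\theta^4+\Lambda^4\qquad\text{for all }j.
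\end{equation}
This holds w.o.p.\ at $d$, and also at the $n$ neighbours of $d$ in the cube.

\medskip\noindent{\bf Stability.} Let $\bar\omega_i=\E\omega_i$ and $\mathsf e=\E\max_i|\omega_i-\bar\omega_i|$. We claim that
\begin{equation}\label{stab}
\max_i|\bar\omega_i-\omega_*|\lesssim\mathsf e+n^{-2/5}.
\end{equation}
For $\omega\in\C_+^n$ define
\[
\Phi_j(\omega)=\alpha(\omega_j)-1\big/\big[(Q-I+\diag(\alpha(\omega_i))-z)^{-1}\big]_{jj}.
\]
Take the expectation of $(uP+Q-I-z)\phi=e_j$ and use \eqref{cav}. Together with $\E_jG_{jj}=(\alpha(\omega_j)-\omega_j)^{-1}$, this gives $\Phi_j(\bar\omega)=\bar\omega_j+O(\mathsf e)$. The constant vector $\omega_*$ is a fixed point of $\Phi$ up to $O(n^{-2/5})$. By Schur's formula, $\Phi$ maps $\C_+^n$ holomorphically into $\cK^n$. The Schwarz--Pick lemma, applied to $\Phi-i\eta/2$, shows that $\Phi$ contracts the maximum of the hyperbolic distances by a factor $1-c\eta^2$. This proves \eqref{stab}.

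\medskip\noindent{\bf Continuity in $u$.} We use the inequality \cite[Theorem 2]{BBLM}
\begin{equation}\label{ES}
\|(F-\E F)_+\|_{L^p}\le C_p\Big\|\Big(\sum_i(D_iF)_-^2\Big)^{1/2}\Big\|_{L^p}.
\end{equation}
Let $F=\min(\Lambda,\theta)$. If some $D_iF$ is negative, then $\Lambda<\theta$ at a neighbour of $d$, and \eqref{grad} at this neighbour gives $\Lambda(d)\le2\theta$. Applying \eqref{grad} at $d$, for the index $j$ that attains $\Lambda$, we find $\sum(D_iF)_-^2\lesssim\theta^4$ w.o.p.

Suppose that $\E F\le\theta/2$. Then $\Lambda<\theta$ w.o.p., by \eqref{ES}. Now \eqref{grad} and \eqref{ES} give $|\omega_j-\bar\omega_j|\le\theta^{3/2}$ w.o.p., and \eqref{stab} gives $\E F\le\theta/4$. But $\E F$ is continuous in $u$, and $\Lambda\lesssim n^{-2/5}$ at $u=0$. Hence $\Lambda<\theta$ w.o.p.\ at $u=1$. Averaging $G_{ii}=(d_i-\omega_i)^{-1}$ gives the first bound in \eqref{coarse}.

\medskip\noindent{\bf General vectors.} Since $\im G\ge0$, it suffices to treat real unit vectors in the range or in the kernel of $Q$. We treat the range; the kernel is identical, with $Q^\perp$ in place of $Q$. Take $q=x$, so that $Mx=m_1x$ for a scalar $m_1$, and $\langle x,Gx\rangle=m_1-m_1x^T\psi$. By \eqref{ent},
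\[
\psi_i=m_2(d_i-s)\big(m_1x_i-g'(\mathring Q\psi)_i\big)
\]
for a deterministic $m_2=O(1)$.

We use this formula on the coordinates where $|x_i|>n^{-1/6}$; this part of $x$ has $\ell^1$ norm at most $n^{1/6}$. The other coordinates contribute $O(\theta)$ to $x^T\psi$, by \eqref{split}, and $O(\theta)$ to $\sum x_i^2(d_i-s)$, by Hoeffding's inequality. So there are deterministic real numbers $a_0,a_1$, independent of $x$, such that w.o.p.
\[
\langle x,\im G\,x\rangle=a_0\|x\|^2+a_1\langle x,Px\rangle+O(\theta).
\]
Apply this to $x=Qe_i$. Sum over all $i$, and then over the $i$ with $d_i=1$. With $J=QPQ$ and $J^0=Q$,
\[
\tfrac1n\Tr(J^r\im G)=a_0\tfrac1n\Tr J^r+a_1\tfrac1n\Tr J^{r+1}+O(\theta),\qquad r=0,1.
\]
The left sides lie between $0$ and $\frac1n\Tr\im G$. By bounded differences, w.o.p.\ $\frac1n\Tr J=st+o(1)$ and $\frac1n\Tr J^2=st^2+s^2t(1-t)+o(1)$. So this linear system has determinant $t^3s(1-s)+o(1)$. As $\im g\ge c\eta$, we get $|a_0|+|a_1|\le C\im g$, and the second bound in \eqref{coarse} follows. \qed

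\section{Proof of Proposition \ref{p2}}\label{s5}

Replacing $(P,Q)$ by $(P^\perp,Q^\perp)$ changes $A$ into $-A$, so we assume that $Qx=x$. Let $J$ be the restriction of $QP_\tau Q$ to the range of $Q$, and $\bar J=I-J$. By It\^o's formula, $J$ is a matrix Jacobi process:
\begin{equation}\label{jac}
\begin{gathered}
dJ=dM+(s-J)\,d\tau,\\
d\langle M_{ab},M_{cd}\rangle=\tfrac1n\big(J_{ac}\bar J_{bd}+J_{ad}\bar J_{bc}+\bar J_{ac}J_{bd}+\bar J_{ad}J_{bc}\big)d\tau .
\end{gathered}
\end{equation}
Put
\[
\mathcal G=(J-z^2)^{-1},\qquad h=z\mathcal G,\qquad\fm=\tfrac1n\Tr h,\qquad f=\langle x,hx\rangle .
\]
Then $\im h=\eta(J+|z|^2)|\mathcal G|^2$ and $\|h\|\le1/\eta$. By \eqref{square},
\begin{equation}\label{rel}
2\im f=\langle x,(\im G(z)+\im G(-\bar z))x\rangle .
\end{equation}
We work in $\mathcal D=\{\xi\in\cI_{\kappa/2},\ \frac1{2n}\le\eta\le2\}$, where
\[
2\im\fm=\tfrac1n\Tr\im G+O(\eta),\qquad\im\fm\ge c\eta,\qquad\eta|\fm|^2\le\im\fm .
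\]

\medskip\noindent{\bf Characteristics.} Let $z=z_\tau$ solve
\[
\dot z=-\frac{1-2t}2z-\frac{t-s}{2z}-(1-z^2)\fm,\qquad\text{and put}\qquad a=\frac{1-2t}2-\frac{t-s}{2z^2}-z\fm .
\]
Along such a curve, \eqref{jac} and It\^o's formula give
\begin{equation}\label{ito}
dh=ah\,d\tau+\frac{2z}nJ\bar J\mathcal G^3d\tau-z\,\mathcal G\,dM\,\mathcal G .
\end{equation}
Write $\mathsf I=\im\fm$. In $\mathcal D$ we have $\dot\eta\le-c\mathsf I+C\eta$. So over $[0,\tau_0]$, for a curve that ends at height $\eta_{\tau_0}$,
\begin{equation}\label{det}
\int\frac{\mathsf I}\eta\,d\tau\le C\log n,\qquad\int\frac{\mathsf I}{\eta^2}\,d\tau\le\frac C{\eta_{\tau_0}},\qquad\int(1+|\fm|)\,d\tau\le C\sqrt{\tau_0\log n}\le n^{-\delta/9}.
\end{equation}
Thus a characteristic that ends at a point with $\xi\in\cI_\kappa$ and $1/n\le\eta\le1$ extends backward to time $0$, stays in $\mathcal D$, and moves by $O(n^{-\delta/9})$. The vector field has derivative $O(1+\mathsf I/\eta)$. Hence the curve depends on its starting point with Lipschitz constant at most $n^C$.

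Let $F=\Tr Bh$, where $B=I/n$ or $B=xx^T$. The second term of \eqref{ito} contributes at most $2\im F/(n\eta^2)$ to the drift of $F$. The martingale part has quadratic variation at rate
\[
\frac{4|z|^2}n\Tr\big(BJ|\mathcal G|^2B\bar J|\mathcal G|^2\big)\le\frac{4(\im F)^2}{n\eta^2}.
\]
For each starting point of a sufficiently fine polynomial grid, we write the real and imaginary parts of this martingale as time-changed Brownian motions, and use their modulus of continuity. By the Lipschitz dependence, the following then holds w.o.p.\ for all the above characteristics and all time intervals:
\begin{equation}\label{mart}
\Big|\int dF-\int aF\,d\tau\Big|\le C\log n\Big(\int\frac{(\im F)^2}{n\eta^2}d\tau\Big)^{1/2}+C\int\frac{\im F}{n\eta^2}d\tau+n^{-10}.
\end{equation}

\medskip\noindent{\bf Conservation.} Fix an end point $z=\xi+i\eta$, and let $\mathsf I_*$ be the value of $\mathsf I$ there. Suppose first that $n\eta\mathsf I_*\ge\log^4n$. Along the curve, $|\im a|\le C\mathsf I+\eta_\tau|\fm|$, and hence $|\im(a\fm)|\le C(1+|\fm|)\mathsf I$.

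Go backward in time as long as $\mathsf I_*/2\le\mathsf I\le2\mathsf I_*$. On this interval $\int(n\eta_\tau^2)^{-1}d\tau\le C/(n\eta\mathsf I_*)$, by \eqref{det}. So \eqref{mart} gives
\begin{equation}\label{cons}
\mathsf I=\mathsf I_*\Big(1+O\big(n^{-\delta/9}+(n\eta\mathsf I_*)^{-1/2}\log n\big)\Big).
\end{equation}
The interval is therefore all of $[0,\tau_0]$. Let $z_0=\xi_0+i\eta_0$ be the starting point and $\mathsf I_0$ the initial value of $\mathsf I$. The bound on $\dot\eta$ gives $\mathsf I_0/\eta_0\le C/\tau_0=Cn^{\delta/4}$.

The ratio $\im\fm/\eta$ decreases in $\eta$. If $z_0$ were within $6n^{-\delta}$ of $\cS$, then \eqref{coarse} at height $6n^{-\delta}$ would give $\mathsf I_0/\eta_0\ge cn^{\delta/2}$. So $z_0$ is farther from $\cS$. Either $\eta_0\ge n^{-\delta}$, or, by \eqref{out}, the matrices $\eta^{-1}\im h$ at $z_0$ and at $\xi_0+in^{-\delta}$ are comparable at time $0$. In both cases \eqref{coarse} and \eqref{rel} yield, at time $0$,
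\[
\im f\le C\mathsf I_0,\qquad|f|\le C\log n,\qquad2\mathsf I_0=\im g(z_0)+O(\eta_0+n^{-\delta/2}).
\]
The bound on $|f|$ is obtained by summing $\im f$ over dyadic heights.

We now apply \eqref{mart} to $F=f$. It gives first $\sup_\tau|f|\le C\log n$. Since $\int|\im a|\,d\tau\le Cn^{-\delta/9}\mathsf I_*$, it then gives $\sup_\tau\im f\le C\mathsf I_*$. By the H\"older continuity of $\im g$,
\begin{equation}\label{hol}
2\mathsf I_0=\im g(z)+O(\eta+n^{-\delta/18}).
\end{equation}
Together with \eqref{cons}, this proves \eqref{fine1} and \eqref{fine2} at $z$.

Suppose finally that $n\eta\mathsf I_*<\log^4n$. Increase $\eta$ to the value $\eta'<1$ where equality holds. The quantity $\eta\im f$ increases with $\eta$, and at $\eta'$ it is at most $C\log^4n/n$. This gives \eqref{fine1}. This case cannot occur in \eqref{fine2}. Indeed, $\im\fm$ would then be $o(1)$ at height $\eta'$, and so would $\im g$ by \eqref{hol}, which is impossible for $\xi\in\cB$. \qed

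\section{Proof of Proposition \ref{p3}}\label{s6}

We call a law of $V$ \emph{admissible} if the entries are independent, centered and of variance one, with moments bounded by a fixed sequence of constants. They need not be identically distributed. All the estimates that hold w.o.p.\ below are uniform over admissible laws and over $\tau\in[0,\log^2n]$.

Fix $\eps>0$, small compared with $\delta$, and put $K=n^{3\eps}$. The exponent in $K^C$ never depends on $\eps$. We write $\partial^q$ for any partial derivative of order $q$ in the entries of $V$. A \emph{neighbour} of $V$ is obtained by multiplying at most three entries by numbers in $[-1,1]$.

\subsection{The effect of an infinitesimal rotation}
Let
\[
L^V_{ab}=\sum_{j\le m}\ell_j,\qquad\ell_j=v_{aj}\partial_{bj}-v_{bj}\partial_{aj},
\]
be the generator of the rotations of the rows $a$ and $b$. For a smooth $H$ whose derivatives grow polynomially, define
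\[
H^*(V)=\big(1+\max_{i,j}|v_{ij}|\big)^4\max_{2\le q\le6}\ \sup_{V'\text{ neighbour of }V}n^{q/2}|\partial^qH(V')|.
\]

\begin{lemma}[Almost invariance]\label{inv}
Suppose that $H$ is even in each column of $V$. It may also depend on independent randomness. Then $|\E L^V_{ab}H|\le Cn^{-1}\mathcal H$, where $\mathcal H$ is the supremum of $\E H^*$ over admissible laws.
\end{lemma}

\begin{proof}
Expand $H$ to order three in $(v_{aj},v_{bj})$ around zero. Polynomials $p$ of degree at most two satisfy $\E\ell_jp=0$, and the remainder contributes $O(n^{-2}\mathcal H)$. Up to a further error of this size, $\E\ell_jH$ is therefore a bounded combination of terms $\E\partial^3H(V)$, with three derivatives in column $j$.

Such a function $\partial^3H$ is odd in column $j$. We change the signs of the $n$ entries of this column one at a time. All the intermediate laws are admissible. Each change preserves two moments, so it modifies $\E\partial^3H$ by $O(n^{-3}\mathcal H)$. Hence $2\E\partial^3H=O(n^{-2}\mathcal H)$. It remains to sum over $j$.
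\end{proof}

\subsection{Estimates on $X$}
Let $R(w)=(X-w)^{-1}$. Let $\gamma$ be the $t$-quantile of the Marchenko--Pastur law of ratio $n/m$; it lies in the bulk. Let $\cY$ consist of the $e_a$ and of the columns of $V/\sqrt m$.

We use the isotropic local law and the rigidity estimate of \cite{BEKYY}. They state that $|\lambda_l-\gamma|+|\lambda_{l+1}-\gamma|\prec1/n$, and that
\[
\langle p,R(w)p'\rangle-m_{\rm MP}(w)\langle p,p'\rangle\prec(n\im w)^{-1/2}
\]
for deterministic unit vectors, $c\le|w|\le C$ and $\im w\ge n^{-1+c}$. The analogous law holds for $V^TV/m$.

Consequently, if $p$ is a deterministic unit vector or $p\in\cY$, the spectral measure of $X$ at $p$ gives mass $\prec\eta$ to intervals of length $\eta\ge1/n$ near $\gamma$. Integrate the local law over the part $|\im w|\ge n^{-1/2}$ of the circle with diameter $[-1,\gamma]$. The resulting function of $\lambda$ differs from $\one_{\lambda\le\gamma}$ by at most $C\min(1,n^{-1/2}/|\lambda-\gamma|)$. Therefore
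\begin{equation}\label{inc}
\langle p,Qp'\rangle-t\langle p,p'\rangle\prec n^{-1/2}\qquad\text{for deterministic unit }p,p'.
\end{equation}

The projection $Q$ is not smooth where $\lambda_l=\lambda_{l+1}$, so we need a cutoff. Put $\eta_*=n^{-1-\eps}$ and $\cE=\{\gamma+j\eta_*:j\in\mathbb Z,\ |j|\le2n^{2\eps}\}$. For $E\in\cE$ and fixed $r>0$, let
\[
\Omega(E,r)=\{\lambda_l\le E-r\eta_*,\ \lambda_{l+1}\ge E+r\eta_*\}.
\]
A property holds \emph{in the gap} if, for each $r$, w.o.p.\ it holds whenever $V\in\Omega(E,r)$. Take a smooth $\chi$ with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$, and set
\[
\Theta_{E,r}=\one_{\lambda_l<E<\lambda_{l+1}}\,\chi\Big(4\Tr\chi\Big(\frac{X-E}{r\eta_*}\Big)\Big),\qquad\Theta=1-\prod_{E\in\cE}(1-\Theta_{E,1}).
\]
These functions of $V$ are smooth and invariant under rotations. They satisfy $\one_{\Omega(E,2r)}\le\Theta_{E,r}\le\one_{\Omega(E,r)}$.

Let $\Gamma$ be the circle with diameter $[-1,E]$. On $\Omega(E,r)$ we have $Q=-\frac1{2\pi i}\oint_\Gamma R(w)\,dw$. The derivatives of $Q$ will be expressed through the vectors
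\[
\cX=\cY\cup\big\{(|w-E|+1/n)^{1/2}R(w)p:\ w\in\Gamma,\ p\in\cY\big\}.
\]
On $\Omega(E,r)$, all the functions below and their derivatives are at most $(n+\|V\|)^C$. So exceptional events contribute $O(n^{-D})$ to expectations, and suprema over $w$ and $z$ reduce to polynomial nets.

\begin{lemma}[Derivatives of a linear statistic]\label{lin}
Let $S$ be real symmetric. Let $f'$ be supported in $[\xi-\eta,\xi+\eta]$, with $|f^{(q)}|\le C_q\eta^{-q}$ for $q\ge1$. Suppose that each of the vectors $x_1,x_1',\dots,x_q,x_q'$ satisfies $\langle x,|S-z|^{-1}x\rangle\le\Lambda$ and $\langle x,\im(S-z)^{-1}x\rangle\le\psi$. Then the $q$-th derivative of $\Tr f(S)$ in the directions $x_ix_i'^T$ is $O(\psi\Lambda^{q-1})$.
\end{lemma}

\begin{proof}
In an eigenbasis of $S$, this derivative is a sum of cyclic products of entries of the $x_ix_i'^T$. They are weighted by the divided differences $(f')^{[q-1]}(a_1,\dots,a_q)$ at the eigenvalues. The Helffer--Sj\"ostrand formula bounds these weights by $C\prod|a_i-z|^{-1}$. They vanish unless some $|a_i-\xi|\le\eta$, and then $|a_i-z|^{-1}\le2\im(a_i-z)^{-1}$. We conclude by Cauchy--Schwarz in each index.
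\end{proof}

\begin{lemma}[The cutoff]\label{cut}
Fix $r$. W.o.p., the following hold for all $E\in\cE$ and all neighbours $V'\in\Omega(E,r)$ of $V$.
\begin{enumerate}
\item The segment $[V,V']$ lies in $\Omega(E,r/2)$. On it, $|p^TR(w)p'|\le K$ and $\|x\|^2\le K$, for $p,p'\in\cY$, $w\in\Gamma$ and $x\in\cX$.
\item $|\partial^q\Theta_{E,r}(V')|\le K^Cn^{-q/2}$ for $q\le6$.
\end{enumerate}
Moreover, $\E\Theta\to1$ if the entries are i.i.d.
\end{lemma}

\begin{proof}
The nonzero derivatives $\partial^qX$ are sums of at most two terms $m^{-q/2}pp'^T$, with $p,p'\in\cY$. Let $Y$ be the maximum of $|p^TR(w)p'|$ over $p,p'\in\cY$ and over $w$ near $\gamma$ with $\im w\ge1/n$. Then $Y\prec1$ at $V$, and $|\partial Y|\le Cn^{-1/2}(1+Y)^2$. Since the entries of $V$ are $\prec1$, the bound $Y\prec1$ extends to all neighbours.

So $\langle p,u\rangle^2\prec1/n$ for the unit eigenvectors $u$ with eigenvalue near $\gamma$, and $\lambda_l,\lambda_{l+1}$ move by $\prec n^{-3/2}$ along the segment. A dyadic decomposition of the spectral measures gives $\langle p,|R(w)|p\rangle\prec n^\eps$ and $\|x\|^2\prec n^{2\eps}$. This proves (1), and (2) follows from Lemma \ref{lin}.

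For bounded entries, the gap theorem of Tao and Vu \cite{TV2} states that $\lambda_{l+1}-\lambda_l\ge n^{-1-c}$ with probability tending to one, for each $c>0$. With rigidity, this gives $\E\Theta\to1$. In general, choose a bounded variable with the same first four moments as $v_{11}$, and exchange the entries one by one. By (2), $\E\Theta$ changes by at most $K^Cn^2n^{-5/2}$ in total.
\end{proof}

\subsection{Transfer along the rotation}
We consider real functions $Z(V,P)$ that are smooth on $\{\lambda_l<E<\lambda_{l+1}\}$ and even in each column. We require that $Z(OV,OPO^T)=Z(V,P)$ for all orthogonal $O$ fixing a certain basis vector $e_c$. The operators $L_{ab}$ act on $P$. We call $Z$ \emph{$B$-tame} if, for each $r$, w.o.p., at all neighbours of $V$ in $\Omega(E,r)$,
\[
|\partial^qL_{ab}^jZ|\le Bn^{-q/2}\qquad(q\le6,\ j\le2,\ q+j\ge1).
\]
Put $\Psi(z)=\sup_{x\in\cX}\langle x,\im G(z)\,x\rangle$.

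\begin{lemma}[Tameness]\label{tame}
Let $\eta\ge1/n$. Suppose that, in the gap, $\Psi(\xi+i\eta')\le K^3$ for all $\eta'\in[\eta,1]$. Then $\langle x,\im G(z)x\rangle$, for $x\in\cX$, and $\frac1n\Tr\im G(z)$ are $K^C$-tame. If also $\Psi(z)\le\psi$ in the gap, with $\psi\ge n^{-1/3}$, and $f$ is as in Lemma \ref{lin}, then $\Tr f(A)$ is $K^C\psi$-tame.
\end{lemma}

\begin{proof}
Differentiate the contour integral. Since $\oint_\Gamma(|w-E|+1/n)^{-1}|dw|\le C\log n$, Lemma \ref{cut} shows that $\partial^qQ$ is a superposition of matrices $xx'^T$, with $x,x'\in\cX$, of total weight at most $K^Cn^{-q/2}$. Likewise $\partial^qx$ is a combination of vectors of $\cX$ of this weight.

The matrices $L_{ab}^jP$ are bounded combinations of products of $e_a,e_b,Pe_a,Pe_b$. We have $Pe_a=(A+I)e_a-Qe_a$, and $Qe_a$ is a superposition of vectors of $\cX$ of bounded weight. So $\langle Pe_a,\im G\,Pe_a\rangle\le C\Psi$.

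Let $\Lambda=K+\sup_{\eta\le\eta'\le1}\Psi(\xi+i\eta')$. Summing over dyadic heights, all these vectors satisfy $\langle x,|G(z)|x\rangle\le C\Lambda\log n$. By Leibniz's rule and Cauchy--Schwarz,
\[
|\partial^qL_{ab}^j\langle x,Gx\rangle|\le\Lambda^Cn^{-q/2}.
\]
The case $q=1$, $j=0$ shows, by continuity along the segment of Lemma \ref{cut}, that $\Lambda$ and $\Psi$ change by at most $n^{-1/3}$ between $V$ and a neighbour. This proves the first claim. Lemma \ref{lin} gives the second.
\end{proof}

\begin{lemma}[Transfer]\label{tr}
Let $T\le\log^2n$ and $B\ge1/n$, and let $Z$ be $B$-tame at all times in $[0,T]$.
\begin{enumerate}
\item Let $T\ge1/n$ and $b\ge K^CB\max(T,T^{1/7})$, for a sufficiently large absolute constant $C$. If $|Z|\le b$ in the gap at time $T$, then $Z\prec b$ in the gap at all times in $[0,T]$.
\item Suppose that $Z$ does not depend on $E$; it may be a vector of fixed length. If $\Phi$ and its derivatives are bounded, then $\E[\Theta\Phi(Z)]$ changes by at most $K^CT(B+B^7)+O(n^{-D})$ between times $0$ and $T$.
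\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=\Theta_{E,r}\Phi(Z)$. Then $\frac d{d\tau}\E F=\frac1{2n}\sum_{a<b}\E L_{ab}^2F$. The $n-1$ terms with $c\in\{a,b\}$ are bounded directly by tameness. For the others, rotating $P$ is the same as rotating $V$ in the opposite direction. So, up to a sign,
\[
L_{ab}^2F=L^V_{ab}H,\qquad H=\Theta_{E,r}\,\Phi'(Z)\,L_{ab}Z .
\]
We apply Lemma \ref{inv}. Every term in a derivative of $H$ of order at most six contains between one and seven differentiated factors $Z$. Also, $Z$ changes by at most $Bn^{-1/3}$ between $V$ and a neighbour. By Lemma \ref{cut},
\begin{equation}\label{flow}
\Big|\frac d{d\tau}\E F\Big|\le K^C\sum_{q=1}^7B^q\sup_{\text{laws}}\E\Big[\Theta_{E,r/4}\sup_{|u|\le Bn^{-1/3}}|\Phi^{(q)}(Z+u)|\Big]+O(n^{-D}).
\end{equation}
The same computation with $\Theta$ proves (2), because $|\cE|\le K$.

For (1), let $\Phi_p(x)=(x^2+b^2)^{p/2}$. Let $M_p(r)$ be the supremum of $\E[\Theta_{E,r}\Phi_p(Z)]$ over admissible laws and times in $[0,T]$. Integrating \eqref{flow} from time $T$ gives
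\[
M_p(r)\le C_pb^p+C_p\sum_{q=1}^7b^qM_{p-q}(r/4).
\]
We have $M_p\le b^p$ for $p\le0$. By induction on the integer $p$, we get $M_p(r)\le C_{p,r}b^p$ for all $p$ and $r$. Markov's inequality concludes.
\end{proof}

\subsection{End of the proof}
\mbox{}

\noindent{\bf Coarse estimates.} At time $\tau$, the matrix $A$ is conjugate to $P_0+O_\tau QO_\tau^T-I$. By \eqref{inc}, Proposition \ref{p1} applies conditionally on $(V,O_\tau)$. So \eqref{coarse} holds at each time. In the gap it holds for all $x\in\cX$, and for the real and imaginary parts of $Qx$ and $Q^\perp x$.

\medskip\noindent{\bf No outliers.} Suppose that $s_0+t_0\ne1$, and put $\eta=n^{-\delta}$. Let $f$ increase smoothly from $0$ to $1$ on $[\sigma_++\eta,\sigma_++3\eta]$. The function $Z=\sum f(\sigma_j)$ differs from $\Tr f(A)$ by a constant. At $z=\sigma_++2\eta+i\eta$ we have $\Psi(z)\le CK\sqrt\eta$, so $Z$ is $K^Cn^{-\delta/2}$-tame.

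At time $\log^2n$ we have $Z=0$ w.o.p. This follows from \eqref{TV}, from (ii) for Haar matrices, and from the concentration of the Lipschitz function $\sigma_N$ on $SO(n)$. By Lemma \ref{tr}, $Z<1$ in the gap at all times. The lower edge is treated in the same way when $s_0\ne t_0$. In the remaining cases, $\cS$ covers the corresponding end of $\cI_{\kappa/4}$. Thus \eqref{out} holds in the gap at all times.

\medskip\noindent{\bf Fine estimates.} We claim that at all times, in the gap,
\begin{equation}\label{psi}
\Psi(z)\le K^2\Big(\im g+n^{-\delta/30}+\frac1{n\eta}\Big),\qquad\xi\in\cI_\kappa,\quad1/n\le\eta\le1.
\end{equation}
For $\tau\ge\tau_0$, apply Proposition \ref{p2} conditionally on $(V,P_{\tau-\tau_0})$. This is possible because the vectors of $\cX$ depend on $V$ alone. We get \eqref{psi} with $CK\log^4n$ in place of $K^2$.

For $\tau\le\tau_0$ we descend in $\eta$, starting from the trivial case $\eta=1$. Suppose that \eqref{psi} holds for $\eta\ge\eta_1$. Since $\eta\Psi$ increases with $\eta$, we have $\Psi\le K^3$ for $\eta\ge\max(n^{-\eps}\eta_1,1/n)$. In this range $\langle x,\im G\,x\rangle$ is $K^C$-tame. We apply Lemma \ref{tr}(1) with $T=\tau_0$, noting that $K^C\tau_0^{1/7}\le n^{-\delta/30}$. It gives \eqref{psi} in the larger range. After finitely many steps we reach $\eta=1/n$.

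\medskip\noindent{\bf Conclusion.} The same lemma carries \eqref{fine2} to time $0$, with error $n^{-\delta/40}$. Integrating it over $I$ gives the number of eigenvalues in $I$, with a smoothing error $O(n^{0.05}\log n)$. The global estimate in (a) follows from \eqref{coarse}. Since $\E\Theta\to1$, the matrix $V$ lies in some $\Omega(E,1)$ with probability tending to one. This proves (a).

By \eqref{psi} and Lemma \ref{tame}, the statistic in (b) is $K^C$-tame. Those in (c) are $K^Cn^{-\delta/30}$-tame, because $\im g=O(n^{-1/3})$ within $O(n^{-2/3})$ of a soft edge. Lemma \ref{tr}(2) and $\E\Theta\to1$ give (b) and (c). \qed

\section{Proof of Proposition \ref{p4}}\label{s7}

\subsection{The bulk}
Put $T=n^{-0.85}$, $\lambda_*=\xi^2$, and
\[
\mathsf c(\lambda,\lambda')=\lambda(1-\lambda')+\lambda'(1-\lambda),\qquad\varphi(\lambda)=\frac{\lambda-\lambda_*}{\sqrt{\mathsf c(\lambda,\lambda_*)}} .
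\]
The function $\varphi$ is smooth on $[0,1]$, and $|\varphi(\lambda)|$ is comparable to $|\lambda-\lambda_*|$. We compare $H_\tau=\varphi(J_\tau)$ with an additive matrix Brownian motion.

Work in an eigenbasis of $J_\tau$, with eigenvalues $x_j$, and put $h_j=\varphi(x_j)$. By \eqref{jac}, the martingale parts of the $dH_{ij}$, $i\le j$, are orthogonal. Their variances are $(1+\one_{i=j})s_{ij}\,d\tau/n$, where
\[
s_{ij}=\varphi^{[1]}(x_i,x_j)^2\,\mathsf c(x_i,x_j)=1+O(|h_ih_j|).
\]
Indeed, $\varphi$ was chosen so that this smooth function equals $1$ as soon as one argument is $\lambda_*$. The drift is diagonal, with entries
\[
b_j=\varphi'(x_j)(s-x_j)+\frac1n\sum_i(1+\one_{i=j})\,\mathsf c(x_i,x_j)\,\varphi^{[2]}(x_j,x_i,x_j).
\]

Let $W$ be an independent symmetric matrix Brownian motion with variances $(1+\one_{i=j})\tau/n$. By a net argument on the sphere, w.o.p.\ $\|W_\tau\|+\|J_\tau-J_0\|\le C\sqrt T$ for all $\tau\le T$. So $b_j=b_*+O(|h_j|+\sqrt T)$ for a bounded deterministic $b_*$. Define
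\[
\widetilde H_\tau=H_\tau+W_{T-\tau}+(T-\tau)b_* .
\]
Its eigenpairs $(\mu_\alpha,\psi_\alpha)$ satisfy
\begin{equation}\label{loc}
\sum_j|h_j|\psi_\alpha(j)^2\le\|H_\tau\psi_\alpha\|\le|\mu_\alpha|+C\sqrt T.
\end{equation}
By (a) and Weyl's inequality, at most $Cn\sqrt T$ of the $\mu_\alpha$ lie in $[-\sqrt T,\sqrt T]$.

Take $f=f_0^{100}$ with $0\le f_0\in C_c^\infty$, and put $Y=\Tr f(n\widetilde H_\tau)$. Let $\partial_{ij}$ denote derivatives in the entries of $\widetilde H_\tau$, in the same basis. It\^o's formula gives
\[
\Big|\frac d{d\tau}\E e^{-Y}\Big|\le C\,\E\Big[\sum_j|b_j-b_*||\partial_{jj}e^{-Y}|+\frac1n\sum_{i\le j}|h_ih_j||\partial_{ij}^2e^{-Y}|\Big].
\]
Let $S=1+\sum_\alpha f_0(n\mu_\alpha)^{98}$. By H\"older's inequality, $e^{-Y}S^2\le Cn^{0.04}$. We also have
\[
|(f')^{[1]}(x,x')|\le C\,\frac{f_0(x)^{98}+f_0(x')^{98}}{1+|x|+|x'|}.
\]
Perturbation theory to second order and \eqref{loc} now give, w.o.p.,
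\begin{gather*}
\sum_j|b_j-b_*||\partial_{jj}Y|\le CSn\sqrt T,\qquad\frac1n\sum_{i,j}|h_ih_j|(\partial_{ij}Y)^2\le CS^2nT,\\
\frac1n\sum_{i,j}|h_ih_j||\partial_{ij}^2Y|\le CSn\sqrt T\sum_\beta\frac{|\mu_\beta|+\sqrt T}{1+n|\mu_\beta|}\le CS\big(n\sqrt T+n^2T^{3/2}\big).
\end{gather*}
So $\E e^{-Y}$ changes by $O(n^{2.04}T^{5/2})=o(1)$ on $[0,T]$. These Laplace functionals determine convergence of point processes. It therefore suffices to study $H_0+W_T$ at the energy $-Tb_*$.

We use \cite[Theorem 2.2]{LSY}. Let $H_0$ be a deterministic $l\times l$ symmetric matrix of bounded norm, with Stieltjes transform $m_0$. Suppose that $c\le\im m_0(E+i\eta)\le C$ for $|E|\le r_2$ and $r_1\le\eta\le10$, where $l^{-1+c}\le r_1$ and $r_2\le l^{-c}$. Let $l^cr_1\le T'\le l^{-c}r_2^2$. The theorem states that the correlation functions of $H_0+\sqrt{T'}\,\mathrm{GOE}$ at any $|E|\le r_2/2$, rescaled by the density of the free convolution, converge to those of $\mathrm{Sine}_1$.

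By (a), this applies with $r_1=n^{-0.89}$, $r_2=n^{-0.1}$ and $T'=tT$. The Stieltjes transform of the free convolution satisfies $m_{\rm fc}(E)=m_0(E+T'm_{\rm fc}(E))$, with $\im m_{\rm fc}\ge c$ and $|m_{\rm fc}|\le C\log n$ \cite[Proposition 2.2]{BHY}. By (a) again, the resulting intensity is $(1+o(1))\,n\rho(\xi)/(2\xi\varphi'(\lambda_*))$. The process $\mathrm{Sine}_1$ is determined by its correlation functions. Undoing the change of variable $\sigma\mapsto\varphi(\sigma^2)$ gives (i).

\subsection{The hard edge}
Let $k=l$, $T=n^{-1/2}$ and $\mathsf b=n-2N$. In the time $u=\tau/n$, \eqref{jac} shows that the $x_j=\sigma_j^2$ solve
\begin{equation}\label{sde}
dx_j=2\sqrt{x_j(1-x_j)}\,dB_j+\Big(1-(\mathsf b+2)x_j+\sum_{i\ne j}\frac{2x_j(1-x_j)}{x_j-x_i}\Big)du,\qquad j\le N.
\end{equation}
If $l>n/2$, we use $(P^\perp,Q^\perp)$ here. This system has a unique strong solution, without collisions at positive times \cite{GM}.

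Adding particles pushes the others down. More precisely, take two solutions $x$ and $x'$ with the same $\mathsf b$ and the same $B_j$, with $N\le N'$ particles. If $x_j'\le x_j$ for $j\le N$ initially, then this remains true. Indeed, the extra particles add a negative drift. The $j$-th drift increases with the other coordinates, and it is Lipschitz as long as the gaps are bounded below. By the Yamada--Watanabe argument, $x_j'-x_j$ has no local time at zero. After localization, Gronwall's lemma gives $\E\sum(x_j'-x_j)_+=0$.

Fix a small $\epsilon>0$. Let $\sigma^\pm$ be the stationary systems with the same $\mathsf b$ and with $N^\pm=\lfloor(1\pm\epsilon)N\rfloor$ particles. At each time they are the singular values of an $N^\pm\times N^\pm$ corner of a Haar matrix of size $n^\pm=2N^\pm+\mathsf b$. They satisfy (a), by Proposition \ref{p3} for Gaussian entries. The formula
\[
n\rho(\xi)=\frac{\sqrt{(n^2(1-\xi^2)-\mathsf b^2)_+}}{\pi(1-\xi^2)}
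\]
shows that $n^+\rho^+\ge(1+c\epsilon)n\rho$ and $n\rho\ge(1+c\epsilon)n^-\rho^-$. By (a), with probability tending to one, the three initial counting functions are therefore ordered on $[n^{-0.9},1]$. That is,
\[
\sigma_j^+\le\max(\sigma_j,n^{-0.9})\quad(j\le N),\qquad\sigma_j\le\max(\sigma_j^-,n^{-0.9})\quad(j\le N^-).
\]

Either of the orderings $\sigma^+\le\sigma$ and $\sigma\le\sigma^-$ can thus be achieved by moving $O(n^{0.1})$ of the $\sigma_j$, by at most $n^{-0.9}$ each. An arbitrarily small further change makes them distinct. This moves $P_0$ by $O(n^{-0.85})$ in Hilbert--Schmidt norm. By \eqref{TV}, the law at time $T$ changes by $O(n^{-0.1})$ in total variation. Hence at time $T$, up to $o(1)$, the joint distribution function of $(\sigma_j)_{j\le q}$ lies between those of $(\sigma^-_j)_{j\le q}$ and $(\sigma^+_j)_{j\le q}$.

By Remark \ref{haar}, these two vectors converge to $(\mathfrak b_j)_{j\le q}$ after multiplication by $\sqrt{N^\pm(N^\pm+\mathsf b)}=(1+O(\epsilon))\sqrt{l(n-l)}$. Letting $\epsilon\to0$ proves (iii). \qed

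\section{The case of Wigner matrices}\label{wigner}

The method also applies to the model of \cite{BG}.

\begin{theorem}[Wigner matrices]
Let $X=V/\sqrt n$, where $V$ is real symmetric, with i.i.d.\ entries on and above the diagonal satisfying \eqref{A1}. Under \eqref{A2}, the conclusions (i), (ii) and (iii) of Theorem \ref{th1} hold for the corners of the ordered eigenmatrix of $X$.
\end{theorem}

\begin{proof}
The law of $X$ is invariant under permutations of the coordinates. So Section \ref{outline} applies, and only Section \ref{s6} needs changes. The isotropic law, rigidity and the gap theorem are in \cite{BEKYY}, \cite{EKYY} and \cite{TV1}. We take $\cY=\{e_a\}$ and circles through $-4$ instead of $-1$. We multiply each $\Theta_{E,r}$ by a smooth function of the spectrum that equals $1$ if $\|X\|\le5/2$ and $0$ if $\|X\|\ge3$. This factor equals $1$ at all neighbours w.o.p., and it preserves the polynomial bounds.

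It remains to replace Lemma \ref{inv} for the function $H$ of Lemma \ref{tr}. Rotations now act by conjugation, and
\[
L_{ab}^V=\ell_0+\sum_{j\ne a,b}\ell_j,
\]
where $\ell_0$ is a linear vector field in $(v_{aa},v_{ab},v_{bb})$. These entries are centered, so $\E\ell_0H=O(n^{-1}\mathcal H)$.

For $j\ne a,b$, let $D_j$ be the reflection of the $j$-th coordinate. Evenness in the columns is replaced by the identity $H(D_jVD_j,D_jPD_j)=H(V,P)$, which holds for all the functions we use. The projections $P_\tau$ and $D_jP_\tau D_j$ have the same law. So the expectation of a third derivative of $H$ in $(v_{aj},v_{bj})$ changes sign when the off-diagonal entries of column $j$ do. Changing these signs one at a time gives $\E\ell_jH=O(n^{-2}\mathcal H)$, as before.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AF} G. Anderson, B. Farrell. Asymptotically liberating sequences of random unitary matrices. \emph{Adv. Math.} 255, 2014.
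\bibitem{BMP} Z. Bai, B. Miao, G. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 2007.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BG} F. Benaych-Georges. A universality result for the global fluctuations of the eigenvectors of Wigner matrices. \emph{Random Matrices Theory Appl.} 1, 2012.
\bibitem{BL} L. Benigni, P. Lopatto. Fluctuations in local quantum unique ergodicity for generalized Wigner matrices. \emph{Comm. Math. Phys.} 391, 2022.
\bibitem{BEKYY} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19, 2014.
\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin. On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 2016.
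\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 2005.
\bibitem{Bou} A. Bouferroum. Eigenvectors of sample covariance matrices: universality of global fluctuations. arXiv:1306.4277.
\bibitem{BHY} P. Bourgade, J. Huang, H.-T. Yau. Eigenvector statistics of sparse random matrices. \emph{Electron. J. Probab.} 22, 2017.
\bibitem{BY} P. Bourgade, H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.} 350, 2017.
\bibitem{CL} Z. Che, B. Landon. Local spectral statistics of the addition of random matrices. \emph{Probab. Theory Related Fields} 175, 2019.
\bibitem{CLo} Z. Che, P. Lopatto. Universality of the least singular value for the sum of random matrices. Preprint, 2019.
\bibitem{CEH} G. Cipolloni, L. Erd\H{o}s, J. Henheik. Eigenstate thermalisation at the edge for Wigner matrices. Preprint, 2023.
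\bibitem{CES} G. Cipolloni, L. Erd\H{o}s, D. Schr\"oder. Normal fluctuation in quantum ergodicity for Wigner matrices. \emph{Ann. Probab.} 50, 2022.
\bibitem{Col} B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probab. Theory Related Fields} 133, 2005.
\bibitem{DR} C. Donati-Martin, A. Rouault. Truncations of Haar distributed matrices, traces and bivariate Brownian bridges. \emph{Random Matrices Theory Appl.} 1, 2012.
\bibitem{Ede} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9, 1988.
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau, J. Yin. The local semicircle law for a general class of random matrices. \emph{Electron. J. Probab.} 18, 2013.
\bibitem{Far} B. Farrell. Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices. \emph{J. Fourier Anal. Appl.} 17, 2011.
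\bibitem{GM} P. Graczyk, J. Ma{\l}ecki. Strong solutions of non-colliding particle systems. \emph{Electron. J. Probab.} 19, 2014.
\bibitem{HM} D. Holcomb, G. Moreno Flores. Edge scaling of the $\beta$-Jacobi ensemble. \emph{J. Stat. Phys.} 149, 2012.
\bibitem{IHV} P. Ivanisvili, R. van Handel, A. Volberg. Rademacher type and Enflo type coincide. \emph{Ann. of Math.} 192, 2020.
\bibitem{Joh} I. Johnstone. Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence. \emph{Ann. Statist.} 36, 2008.
\bibitem{KY1} A. Knowles, J. Yin. Eigenvector distribution of Wigner matrices. \emph{Probab. Theory Related Fields} 155, 2013.
\bibitem{KY2} A. Knowles, J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{LSY} B. Landon, P. Sosoe, H.-T. Yau. Fixed energy universality of Dyson Brownian motion. \emph{Adv. Math.} 346, 2019.
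\bibitem{MS} J. Mingo, R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{NF} T. Nagao, P. Forrester. Asymptotic correlations at the spectrum edge of random matrices. \emph{Nuclear Phys. B} 435, 1995.
\bibitem{Sil} J. Silverstein. Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. \emph{Ann. Probab.} 18, 1990.
\bibitem{SW} P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.
\bibitem{TV1} T. Tao, V. Vu. Random matrices: universality of local eigenvalue statistics. \emph{Acta Math.} 206, 2011.
\bibitem{TV2} T. Tao, V. Vu. Random covariance matrices: universality of local statistics of eigenvalues. \emph{Ann. Probab.} 40, 2012.
\bibitem{TV3} T. Tao, V. Vu. Random matrices: universal properties of eigenvectors. \emph{Random Matrices Theory Appl.} 1, 2012.
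\bibitem{XYY} H. Xi, F. Yang, J. Yin. Convergence of eigenvector empirical spectral distribution of sample covariance matrices. \emph{Ann. Statist.} 48, 2020.
\end{thebibliography}

\end{document}
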